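# Optimal detection of changes in movement speed under unknown changes in direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A track that follows line segments can change its direction, its speed, or both. We determine how well each kind of change can be detected when the changes of the other kind are unknown, in the Linear Walk model of Plomer et al. From $n$ observations, a change in direction is detectable at the rate $n^{-3/2}$ whatever the speed does. The converse fails. If the track has at most $K$ turns and the step length is comparable to the noise level $\sigma$, the minimax rate for estimating the speed, and for detecting a change in it, is
$$\sigma\min\Big\{\Big(\frac{K}{n\log K}\Big)^{3/2},\ n^{-1/2}\Big\}$$
for all $n,K\ge2$. One estimator attains this rate without knowing $K$ or $\sigma$. We also find the rate for a test that allows for $K$ turns when none is present, and the rates for slow movement. Under dense sampling, the length of a path traversed at constant speed can be estimated consistently if and only if $K=o(n^{2/5})$.

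## 1 Introduction

### 1.1 Motivation

Direction and speed carry different information about a moving cell organelle. A turn may reflect the geometry of the filament network, whereas a change in speed may reflect a new mode of transport. An analysis of a track should therefore say which of the two has changed.

Plomer et al. [1] described such tracks by the *Linear Walk* (LW), a polygonal path observed with independent errors. They found that a moving window test for one of the two parameters is disturbed by unknown changes in the other. They therefore tested the velocity vector as a whole and classified the detected changes by eye, using their leaf plot. This leaves open whether direction and speed can be tested separately, and at what cost.

We answer this question, and the answer differs for the two parameters. Averaging velocities with a common direction preserves that direction. Averaging velocities with a common speed lowers the speed. Turns that are too brief to be seen can therefore imitate a slowdown.

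### 1.2 State of the art

Changes in the slope of a scalar signal are well understood [2, 3, 4, 5]. For tracks in several dimensions, Do et al. [6] proposed a penalized likelihood segmentation. Its consistency was proved in [7] for a fixed number of well separated velocity changes of non-vanishing size. These results concern changes of any kind in the velocity. They do not control errors in statements about speed when some turns cannot be detected.

In movement ecology it is well known that estimates of speed and distance are biased both by measurement error and by unresolved turns. Noonan et al. [8] correct for this by fitting a stochastic movement model. Polygonal curves of constant speed are also studied in [9], for samples without time labels. To our knowledge, the optimal accuracy for the speed of a track with unknown turns has not been determined.

The closest mathematical work is that of Carpentier, Delattre, Roquain and Verzelen [10]. They estimate the smallest mean among $N$ independent normal variables. When half of the means equal the minimum, the optimal error is of order $(\log N)^{-3/2}$. Our Proposition 2.1 adapts their estimator, which combines Chebyshev polynomials with the empirical Laplace transform, to the lengths of bivariate normal vectors.

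Their lower bound does not transfer to tracks. A track contains more information than its block velocities, and all its steps must have exactly the same length. Indeed, for large $K$ one can do much better than their rate would suggest. Our main technical contribution is a construction of indistinguishable random tracks that respects this constraint. It builds on the moment matching method of [11, 12].

We also use standard ideas on quadratic functionals [13], adaptation [14] and chi-square bounds for mixtures [15].

### 1.3 Aims and plan of the paper

Our first aim is to find the optimal accuracy for estimating the speed of a track with at most $K$ turns (Section 2).

Our second aim is to find the smallest detectable change in each parameter between two adjacent windows of length $n$ (Section 3). The table gives its order, measured as a change in velocity, for step lengths comparable to $\sigma=1$.

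| Change in | Other parameter | Smallest detectable change |
|---|---|---|
| direction | arbitrary speeds | $n^{-3/2}$ |
| speed | $K$ turns at known times | at most $Kn^{-3/2}$ |
| speed | $K$ turns allowed for, none present | $\min\{K^{5/4}n^{-3/2},\,n^{-1/2}\}$ |
| speed | $K$ unknown turns | $\min\{(K/\log K)^{3/2}n^{-3/2},\,n^{-1/2}\}$ |

Our third aim is to treat steps that are much shorter than the noise level, and hence the measurement of distance travelled (Section 4). There a logarithmic gap between our bounds remains near one boundary between regimes. The longer proofs are in the appendices.

## 2 The Linear Walk with unknown turns

### 2.1 Notation and model assumptions

We observe
$$X_i=e_i+\sigma Z_i,\qquad e_i-e_{i-1}=r_i(\cos\vartheta_i,\sin\vartheta_i)^t,\qquad i=1,2,\dots,$$
where the $Z_i$ are independent standard normal vectors in $\mathbb R^2$. We call $e=(e_i)$ the *track*, $r_i>0$ the step length or speed, and $\vartheta_i\in[0,2\pi)$ the direction. There is a *turn* at time $i$ if $\vartheta_{i+1}\ne\vartheta_i$. We use two classes of tracks.

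- $\mathcal E_n(s,K)$ contains the tracks with $n$ steps of length $s$ and at most $K$ turns.
- $\mathcal E_n(s_-,s_+,K)$ contains the tracks with $n$ steps of length $s_-$, followed by $n$ steps of length $s_+$, and at most $K$ turns in total.

Throughout, $n,K\ge2$ are integers, and $A\ge2$ and $\alpha\in(0,1/4]$ are fixed. A speed $s$ is *admissible* if $1/A\le s/\sigma\le A$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $A$ and $\alpha$ and may change from line to line. Total variation distance is denoted by $\mathrm{TV}$. The central rate is
$$\psi(n,K):=\min\Big\{\Big(\frac{K}{n\log K}\Big)^{3/2},\ n^{-1/2}\Big\}.$$

### 2.2 Discussion of the model assumptions

Admissibility corresponds to the asymptotics of [1], in which step length and noise level stay fixed while the window grows. The lower restriction on $s/\sigma$ is removed in Section 4.

We impose no minimal angle on the turns and no minimal time between them, since such conditions cannot be checked for turns that are not visible. The difficulty is nevertheless not confined to turns at neighbouring times. For $K\le\sqrt n$, the rate $\psi$ is unchanged if turns must be at least $n^{1/10}$ steps apart (Remark B.3).

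### 2.3 Parameter estimation

Cut the first $Nm$ observations into $N$ blocks of size $m\ge2$. For the block that starts after time $i$, the velocity estimator of [1] is the least squares slope
$$\hat\mu=\frac{6}{m^3-m}\sum_{j=1}^m(2j-m-1)X_{i+j}=\frac{6}{m^3-m}\sum_{j=1}^{m-1}j(m-j)(X_{i+j+1}-X_{i+j}).$$
The weights in the second sum are positive and, with the prefactor, add up to one. The block estimators are independent, with
$$\hat\mu_b\sim\mathcal N(\mu_b,\tau_m^2I_2),\qquad \tau_m^2=\frac{12\sigma^2}{m^3-m},\tag{1}$$
where $\mu_b$ is a convex combination of the steps in block $b$. For $e\in\mathcal E_n(s,K)$ it follows that
$$\|\mu_b\|\le s\ \text{ for all } b,\quad\text{with equality for all but at most $K$ blocks.}\tag{2}$$

A natural estimator of $s$ is $\check s_m=(N^{-1}\sum_b\|\hat\mu_b\|^2-2\tau_m^2)_+^{1/2}$, with $N=\lfloor n/m\rfloor$. Since $\mathrm{Var}\|\hat\mu_b\|^2\le4s^2\tau_m^2+4\tau_m^4$, Chebyshev's inequality gives, with probability at least $1-\alpha$,
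$$|\check s_m-s|\le\frac{sK}{N}\mathbf 1_{\{m>2\}}+\frac{C}{\sqrt N}\Big(\tau_m+\frac{\tau_m^2}{s}\Big).\tag{3}$$
Suppose that the turning times are known and $K\le n/4$. Averaging over $K$ blocks of size $\lfloor n/(2K)\rfloor$ without turns then removes the first term. For admissible $s$, the error is at most $C\sigma Kn^{-3/2}$.

When the turning times are unknown, we use the fact that the bias in (2) has only one sign. Assume for now that $\sigma$ is known, together with a bound $k\ge2$ on the number of turns and a number $r$ with $r\le s\le2r$. For $n\ge4k$, put
$$N=2k,\quad m=\lfloor n/N\rfloor,\quad\tau=\tau_m,\quad D=\Big\lceil\frac{\log k}{24}\Big\rceil,\quad\lambda=\frac1{\max\{2r\sqrt D/\tau,\ 4D\}}.$$
Write $T_D(2y-1)=\sum_{j=0}^Dc_jy^j$, where $T_D$ is the Chebyshev polynomial, and define
$$M_j=\frac1N\sum_{b=1}^N\frac1{1+2j\lambda}\exp\Big(\frac{j\lambda\|\hat\mu_b\|^2/\tau^2}{1+2j\lambda}\Big),\qquad F(x)=\sum_{j=0}^Dc_jM_j\mathrm e^{-j\lambda x}.$$
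Let $\hat x=\sup(\{0\}\cup\{x:F(x)\ge2\})$ and $\hat s_k=\tau\sqrt{\hat x}$.

**Proposition 2.1.** *If $r\le s\le2r$ and $e\in\mathcal E_n(s,k)$, then with probability at least $1-\mathrm e^9k^{-1/4}$,*
$$0\le s-\hat s_k\le\frac{6\tau}{D^{3/2}}+\frac{12\tau^2}{rD}.$$

The proof is in Appendix A.1. Combining these estimators with a moment estimator removes the need to know $k$, $r$ and $\sigma$. The result is optimal.

**Theorem 2.2 (Estimation of the speed).**

*(a) There is an estimator $\hat s$, depending on neither $K$ nor $\sigma$, such that for all $K$ and $\sigma$, all admissible $s$ and all $e\in\mathcal E_n(s,K)$,*
$$\mathbb P_e\big(|\hat s-s|>C\sigma\psi(n,K)\big)\le\alpha.$$

*(b) For all $n,K,\sigma$ and every estimator $\hat s$, which may depend on them, there are an admissible $s$ and $e\in\mathcal E_n(s,K)$ with*
$$\mathbb P_e\big(|\hat s-s|>c\sigma\psi(n,K)\big)\ge3/8.$$

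Part (a) is proved in Appendix A.2 and part (b) in Appendix C.

A straight track of length $\ell$ determines its speed up to order $\sigma\ell^{-3/2}$. In the worst case, a track with $K$ unknown turns is thus worth a single straight piece of length $\max\{(n/K)\log K,\ n^{1/3}\}$. The upper bound holds even when the track contains no straight piece that long.

## 3 Statistical tests and change point detection

We now consider a double window $X_1,\dots,X_{2n}$.

### 3.1 Changes in direction

For the direction, the positivity of the weights behind (1) already settles the question.

**Proposition 3.1.** *Let $\sigma$ be known. There is a test of constant direction that has level $\alpha$ for every sequence of step lengths and has the following property. If the direction changes only at time $n$, by an angle $\gamma\in(0,\pi]$, and all $r_i\ge r$, then its power is at least $1-\alpha$ whenever $r\gamma\ge C\sigma n^{-3/2}$.*

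*If $r\gamma\le c\sigma n^{-3/2}$, no level $\alpha$ test has power above $2\alpha$, even when the speed is known to equal $r$.*

*Proof.* Compute $\hat\mu_-,\hat\mu_+$ from the two halves, with $m=n$. Let $\mathcal R\subset\mathbb R^4$ be the set of pairs of vectors on a common ray from the origin. Let $Q^2$ be the $(1-\alpha)$-quantile of $\chi^2_4$. Reject if the distance from $(\hat\mu_-,\hat\mu_+)$ to $\mathcal R$ exceeds $Q\tau_n$.

Under constant direction, $(\mu_-,\mu_+)\in\mathcal R$, which gives the level. Under the alternative, $\|\mu_\pm\|\ge r$, and every ray makes an angle of at least $\gamma/2$ with one of $\mu_\pm$. Hence $r\sin(\gamma/2)>2Q\tau_n$ gives the power.

Finally, the tracks of speed $r$ with and without the turn have Euclidean distance at most $r\gamma n^{3/2}$. Their laws therefore satisfy $\mathrm{TV}\le r\gamma n^{3/2}/\sigma$. ∎

### 3.2 Changes in speed

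Let $H_0(K)$ be the hypothesis that $e\in\mathcal E_n(s,s,K)$ for some admissible $s$.

**Theorem 3.2 (Detection of a change in speed).**

*(a) There is a level $\alpha$ test of $H_0(K)$, not depending on $\sigma$, whose power is at least $1-\alpha$ on $\mathcal E_n(s_-,s_+,K)$ for all admissible $s_\pm$ with $|s_+-s_-|\ge C\sigma\psi(n,K)$.*

*(b) If $0<\delta\le c\sigma\psi(n,K)$, every level $\alpha$ test of $H_0(K)$ has power at most $2\alpha$ at some $e\in\mathcal E_n(\sigma,\sigma+\delta,K)$. This holds also for known $\sigma$.*

The proofs are in Appendices A.2 and C.

To interpret the theorem, consider a small change $\delta$ in speed. On a straight track, it requires a window of length about $\ell=(\sigma/\delta)^{2/3}$. Now allow $\kappa\in(0,1]$ turns per step, so that $K=2+\lfloor\kappa n\rfloor$. Up to constants, the change is detectable exactly when $(n/K)\log K\ge\ell$ or $n\ge\ell^3$. The required window length therefore lies between
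$$c\min\{\ell\,\mathrm e^{c\kappa\ell},\ \ell^3\}\qquad\text{and}\qquad C\min\{\ell\,\mathrm e^{C\kappa\ell},\ \ell^3\}.$$
It grows exponentially with the turning rate until it reaches the cube of its original value.

The lower bounds rest on the next proposition. We state it for a general step length $r$, using the notation
$$\omega=\sigma\Big(\frac Kn\Big)^{3/2},\qquad\rho=\frac r\omega,$$
$$\delta_1=\frac{\omega}{(\log K)^{3/2}},\qquad\delta_2=\frac{\sigma^2}{r\sqrt n},\qquad\delta_3=\omega\Big(\frac{\rho^3}{K}\Big)^{1/7}=\Big(\frac{r^3\sigma^4K^5}{n^6}\Big)^{1/7}.\tag{4}$$
Here $\rho$ is the signal-to-noise ratio of a straight piece of length $n/K$.

**Proposition 3.3 (Indistinguishable tracks).** *Let $0<r\le A\sigma$ and $K\le n$. Let $D\ge1$ be an integer, and suppose that*
$$0<\delta\le c\min\big\{\omega D^{-3/2}K^{-1/D},\ \ \delta_2,\ \ D^{-15/7}\delta_3,\ \ D^{-4}r\big\}.\tag{5}$$
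*Then there are priors on $\mathcal E_n(r,K)$ and on $\mathcal E_n(r+\delta,K)$ under which the laws of $(X_1,\dots,X_n)$ have total variation distance at most $\alpha$. All their tracks start at the origin, and they still have at most $K$ turns if a step in direction $0$ is prefixed.*

The proof is in Appendix B. Its idea is as follows. Both tracks move along a line and make occasional short detours, so that the faster track loses its lead. The losses of progress have the same mixed moments up to order $D$ under both priors. An extra detour at regular times returns both tracks to a common schedule, which prevents the losses from accumulating.

We compare the two laws through a third random track. It has the forward progress of the slow track and the step length of the fast one, and it spends the excess length on a fine zigzag. Moment matching shows that its law is close to that of the fast track. Random signs hide the zigzag, so its law is also close to that of the slow track.

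### 3.3 Straight tracks

One might hope that allowing for turns costs nothing when the observed track has none. This is not so. Put
$$\psi_0(n,K)=\min\{K^{5/4}n^{-3/2},\ n^{-1/2}\}.$$

**Theorem 3.4.** *Let $\sigma$ be known.*

*(a) There is a level $\alpha$ test of $H_0(K)$ whose power is at least $1-\alpha$ on $\mathcal E_n(s_-,s_+,0)$ for all admissible $s_\pm$ with $|s_+-s_-|\ge C\sigma\psi_0(n,K)$.*

*(b) If $0<\delta\le c\sigma\psi_0(n,K)$, every level $\alpha$ test of $H_0(K)$ has power at most $2\alpha$ at every $e\in\mathcal E_n(\sigma+\delta,\sigma,0)$.*

The proof is in Appendix D. Thus the estimator of Theorem 2.2 adapts to the true number of turns, but no valid test can do so.

### 3.4 Moving windows

The estimator also gives a moving window procedure for the speed alone. Consider a track of $T$ steps with admissible step lengths and any number of changes in speed. Let $G=\lceil6\log(T/\alpha)\rceil$. In each window $(i,i+n]$, take $G$ disjoint pieces of length $\lfloor n/G\rfloor$. Apply Theorem 2.2(a), with error probability $1/10$, to each piece, and let $\hat s(i)$ be the median of the results.

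**Corollary 3.5.** *Suppose that any $n$ consecutive steps contain at most $K$ turns, where $G^2\le K\le n^{2/3}$. With probability at least $1-\alpha$,*
$$|\hat s(i)-r_{i+1}|\le C\sigma\psi(n,K)$$
*holds simultaneously for all windows $(i,i+n]$ of constant speed.*

The proof is in Appendix A.2. On this event, $|\hat s(i)-\hat s(i-n)|$ exceeds $2C\sigma\psi(n,K)$ only within distance $n$ of a true change in speed. It does exceed this threshold at every change larger than $4C\sigma\psi(n,K)$ that has $n$ steps of constant speed on each side. In this range of $K$, not knowing the times of the changes costs only a constant factor.

## 4 Application to slow movement and distance travelled

If the same movement is recorded at a higher frame rate, the step length becomes small relative to $\sigma$. Let $\sigma$ be known. Let $\delta^*$ be the infimum of all $\delta$ for which some estimator satisfies $\mathbb P_e(|\hat s-s|>\delta)\le\alpha$ for all $s\in[r,2r]$ and all $e\in\mathcal E_n(s,K)$.

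**Theorem 4.1.** *Let $0<r\le A\sigma$ and $K\le n$, and put $\bar\delta=\min\{\delta_1,\delta_2,\delta_3,r\}$ with the notation (4). Then*
$$c\,\bar\delta/(\log K)^4\le\delta^*\le C\,\bar\delta.$$
*Moreover, for every $\varepsilon>0$ there is $c_\varepsilon=c(A,\alpha,\varepsilon)>0$ such that $\delta^*\ge c_\varepsilon\bar\delta$, unless $K^{1/3-\varepsilon}<\rho<K^{1/3+\varepsilon}$.*

The proof is in Appendix C.

For example, take $\sigma=1$ and $r=1/n$, so that a path of length $ns\in[1,2]$ is sampled ever more densely, as in [7]. The error for its length is then governed by
$$n\bar\delta=\min\Big\{\frac{(K/\log K)^{3/2}}{\sqrt n},\ \Big(\frac{K^5}{n^2}\Big)^{1/7},\ 1\Big\}.$$
Here $\rho=\sqrt n/K^{3/2}$, so the exceptional range lies around $K=n^{3/11}$. In particular, the length can be estimated uniformly consistently if and only if $K=o(n^{2/5})$. This includes the range $n^{1/3}\ll K\ll n^{2/5}$, in which $\rho\to0$ and a straight piece of average length cannot be told apart from rest.

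## 5 Discussion

In the Linear Walk, direction and speed can be tested separately. Unknown changes in speed do not affect the rate for direction. Unknown turns do affect the rate for speed, and Theorems 2.2 and 3.2 give the exact order. For $K\le n^{2/3}$, ignorance of the turning times costs a factor of order at least $\sqrt K/(\log K)^{3/2}$. Once $K$ is of order $n^{2/3}\log n$, the rate is $n^{-1/2}$, which the lengths of single increments already achieve.

These results also bear on the leaf plot of [1]. A vertical leaf, which suggests a turn, can be checked with Proposition 3.1 without any assumption on the speed. The evidence given by a horizontal leaf depends on how many turns one is prepared to allow. By Theorem 3.4, this is so even when the track is straight.

The results have limits. We have not optimized the constants, and they are too large for direct use on short tracks. The proofs use independent isotropic Gaussian errors and an upper bound on $s/\sigma$. Finally, we have not removed the logarithmic gap in Theorem 4.1 near $\rho=K^{1/3}$. This gap does not affect the results of Sections 2 and 3.

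## Appendix A. Proofs of the upper bounds

### A.1 Proof of Proposition 2.1

Put $x_b=\|\mu_b\|^2/\tau^2$, $x_*=s^2/\tau^2$ and $S_b=\|\hat\mu_b\|^2/\tau^2$. For $\theta<1/2$,
$$\mathbb E\,\mathrm e^{\theta S_b}=(1-2\theta)^{-1}\exp\big(\theta x_b/(1-2\theta)\big).$$
For $0\le t\le1/4$, the variable $U=(1+2t)^{-1}\exp(tS_b/(1+2t))$ therefore satisfies
$$\mathbb EU=\mathrm e^{tx_b},\qquad\mathbb EU^2=\frac1{1-4t^2}\exp\Big(\frac{2tx_b}{1-2t}\Big)\le\frac43\exp(2tx_*+8t^2x_*).$$
For $t=j\lambda$ with $j\le D$, the choice of $\lambda$ gives $t\le1/4$ and $t^2x_*\le D$. By independence of the $2k$ blocks,
$$\mathbb E|M_j-\mathbb EM_j|\le k^{-1/2}\exp(j\lambda x_*+4D).\tag{6}$$

Let $P(y)=T_D(2y-1)$. Then
$$\mathbb EF(x)=\frac1N\sum_bP\big(\mathrm e^{\lambda(x_b-x)}\big).$$
We have $|P|\le1$ on $[0,1]$. On $[1,\infty)$, convexity gives $P(y)\ge1+2D^2(y-1)$. All zeros of $P$ are positive, so its coefficients alternate in sign and $\sum_j|c_j|=T_D(3)\le6^D$.

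Put $\eta=3/(\lambda D^2)$. By (2), all $x_b\le x_*$, and at least half of them equal $x_*$. Therefore
$$\mathbb EF(x)\le1\ \text{ for }x\ge x_*,\qquad\mathbb EF(x_*-\eta)\ge\tfrac12\cdot7-\tfrac12=3.$$
For all $x\ge x_*-\eta$,
$$|F(x)-\mathbb EF(x)|\le\Xi:=\mathrm e^3\sum_j|c_j|\,\mathrm e^{-j\lambda x_*}|M_j-\mathbb EM_j|.$$
By (6), $\mathbb E\Xi\le\mathrm e^{3+6D}k^{-1/2}\le\mathrm e^9k^{-1/4}$. By Markov's inequality, $\Xi<1$ with the stated probability, and then $x_*-\eta\le\hat x\le x_*$. Hence $0\le s-\hat s_k\le\tau^2\eta/r$, which gives the claim. ∎

### A.2 Proofs of Theorem 2.2(a), Theorem 3.2(a) and Corollary 3.5

*Proof of Theorem 2.2(a).* For bounded $n$, the estimator $\hat s=0$ suffices. Let $n$ therefore be larger than a suitable constant.

*A pilot estimator.* Use the disjoint increments $X_{2j}-X_{2j-1}$ from the first half of the sample. Whatever the directions are, their lengths are independent and identically distributed, with second and fourth moments
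$$m_2=s^2+4\sigma^2,\qquad m_4=s^4+16s^2\sigma^2+32\sigma^4.$$
Thus $s=(2m_2^2-m_4)^{1/4}$ and $\sigma=\frac12(m_2-s^2)^{1/2}$. Inserting empirical moments gives the classical moment estimators $\tilde s,\tilde\sigma$ of the Rice distribution. If they are undefined or zero, we set $\hat s=0$.

After scaling to $\sigma=1$, the two formulas are smooth near the compact set of admissible values. By Chebyshev's inequality, the event
$$|\tilde s-s|+|\tilde\sigma-\sigma|\le C\sigma n^{-1/2}\tag{7}$$
has probability at least $1-\alpha/2$. We condition on a first half for which (7) holds.

*Refinement.* Let $k$ run through the powers of two in $[k_0,n^{3/4}]$, where $k_0$ is a large constant. Compute $\hat s_k$ from the second half, with $r=2\tilde s/3$ and with $\tilde\sigma$ in place of $\sigma$. By (7), $r\le s\le2r$.

Proposition 2.1 would apply if the noise level were $\tilde\sigma$. Under the two noise levels, the block estimators form Gaussian vectors in $\mathbb R^{4k}$ with equal means and variance ratio $1+O(n^{-1/2})$. Their Kullback–Leibler divergence is $O(k/n)$, so $\mathrm{TV}\le C\sqrt{k/n}$. Also $\tau/r\le Cn^{-3/8}$, so the first term in Proposition 2.1 dominates the second.

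Let $I_k$ be the closed interval with centre $\hat s_k$ and radius $C\tilde\sigma(k/(n\log k))^{3/2}$. For $k\ge K$ it contains $s$, except with probability at most $\mathrm e^9k^{-1/4}+C\sqrt{k/n}$. These probabilities sum to at most $\alpha/2$ when $k_0$ and $n$ are large. The interval $I_\infty$ with centre $\tilde s$ and radius $C\tilde\sigma n^{-1/2}$ contains $s$ by (7).

*Adaptation.* Take the smallest index $\hat k$, possibly $\infty$, for which $\bigcap_{\hat k\le k\le\infty}I_k$ is nonempty. Let $\hat s$ be the midpoint of this intersection. With probability at least $1-\alpha$, every $I_k$ with $k\ge K$ contains $s$, and then it also contains $\hat s$.

If $K\le n^{3/4}/2$, these intervals include $I_\infty$ and one with $k\asymp K$. Otherwise $\psi(n,K)\asymp n^{-1/2}$, and $I_\infty$ suffices. In both cases $|\hat s-s|\le C\sigma\psi(n,K)$. ∎

*Proof of Theorem 3.2(a).* For bounded $n$, the alternative is empty if $C$ is large. Otherwise, apply the preceding construction with $\alpha/2$ to both halves. With probability at least $1-\alpha$, both errors are at most $C_1\sigma\psi$, and the pilot from the left half satisfies $\sigma/2\le\tilde\sigma\le2\sigma$. Reject if $|\hat s_+-\hat s_-|>4C_1\tilde\sigma\psi$. On that event, the test accepts if $s_-=s_+$ and rejects if $|s_+-s_-|>10C_1\sigma\psi$. ∎

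*Proof of Corollary 3.5.* Fix a window of constant speed. Fewer than $G/10$ of its pieces have more than $K'=\lceil10K/G\rceil$ turns. Since $K'\ge\sqrt K$ and $K\le n^{2/3}$, we have $\psi(\lfloor n/G\rfloor,K')\le C\psi(n,K)$.

The estimates from the remaining pieces are independent, and each has error at most $C\sigma\psi(n,K)$ with probability at least $9/10$. By Hoeffding's inequality, the probability that $0.4G$ or more of them fail is at most $\mathrm e^{-0.18G}\le\alpha/T$. Otherwise more than half of all $G$ estimates are accurate, and so is their median. Summing over the windows proves the claim. ∎

## Appendix B. Proof of Proposition 3.3

### B.1 Two lemmas

**Lemma B.1.** *Let $D,q\ge1$ be integers, $\epsilon=1/(4q)$, $x_0=0$ and $x_1=-\epsilon$. There are finitely supported laws $\Pi_0,\Pi_1$ of a vector $\xi\in\mathbb R^q$ with the following properties.*

1. *Every polynomial of degree at most $D$ has the same expectation under $\Pi_0$ and $\Pi_1$.*
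2. *Under $\Pi_\iota$, each coordinate lies in $\{x_\iota\}\cup[1,D^2]$. The number of coordinates different from $x_\iota$ is at most $D$ and has mean at most $1$.*
3. *Under both laws, $\mathbb E\|\xi\|_1^D\le4(2D^2)^D$.*

*Proof.* For a polynomial $f$ of degree at most $D$, Lagrange interpolation at $0,1,4,\dots,D^2$ gives
$$f(-\epsilon)=Lf(0)+L\sum_{j=1}^D(-1)^j\frac{2\epsilon b_j}{j^2+\epsilon}f(j^2),$$
where $L=\prod_{i=1}^D(1+\epsilon/i^2)$ and
$$b_j=\frac{(D!)^2}{(D-j)!\,(D+j)!}=\prod_{i=1}^j\Big(1-\frac{2i-1}{D+i}\Big)\le\mathrm e^{-j^2/(2D)}.$$
Here we used $\prod_{0\le i\le D,\,i\ne j}(j^2-i^2)=\frac12(-1)^{D-j}(D-j)!\,(D+j)!$ for $j\ge1$.

Move the terms with odd $j$ to the left. Both sides are then integrals of $f$ against positive measures. Taking $f=1$ shows that these have the same mass, which is at least $L$. Normalizing yields probability measures
$$\pi_\iota=(1-p_\iota)\delta_{x_\iota}+\nu_\iota,\qquad\iota=0,1,$$
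with the same moments up to order $D$. The measure $\nu_\iota$ lives on $[1,D^2]$, and its mass $p_\iota$ satisfies
$$p_\iota\le\int\mathrm e^{x/(2D)}\,d\nu_\iota(x)\le2\epsilon\sum_{j\ge1}j^{-2}\le1/q.\tag{8}$$

We now limit the number of exceptional coordinates by a truncated inclusion–exclusion formula. Put $\gamma_\iota=\nu_\iota-p_\iota\delta_{x_\iota}$ and
$$\Pi_\iota=\sum_{S\subset\{1,\dots,q\},\ |S|\le D}\gamma_\iota^{\otimes S}\otimes\delta_{x_\iota}^{\otimes S^c}.$$
Without the restriction on $|S|$, this sum would equal $\pi_\iota^{\otimes q}$. A monomial of degree at most $D$ involves a set $J$ of at most $D$ coordinates. Since $\gamma_\iota$ has mass zero, only the sets $S\subset J$ contribute to its integral. Hence $\Pi_\iota$ and $\pi_\iota^{\otimes q}$ agree on such monomials. This proves the first property and shows that $\Pi_\iota$ has mass one. For the same reason, its one-dimensional marginals equal $\pi_\iota$.

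Consider the part of $\Pi_\iota$ on which exactly the coordinates in a set $R$ differ from $x_\iota$. It vanishes if $|R|>D$. Otherwise it equals $\nu_\iota^{\otimes R}\otimes\delta_{x_\iota}^{\otimes R^c}$ multiplied by
$$\sum_{j=0}^{D-|R|}\binom{q-|R|}{j}(-p_\iota)^j.$$
As $qp_\iota\le1$, the terms of this alternating sum are nonincreasing in absolute value, so the sum lies in $[0,1]$. Thus $\Pi_\iota$ is a probability measure with the second property.

Finally, summing over $R$ and using (8),
$$\mathbb E\,\mathrm e^{\|\xi\|_1/(2D)}\le\mathrm e^{1/8}(1+1/q)^q\le4.$$
The third property follows from $x^D\le D!\,\mathrm e^x$ for $x\ge0$. ∎

Let $\phi$ be the standard normal density, and put
$$\varphi_z(y)=\tfrac12\phi(y-\sqrt z)+\tfrac12\phi(y+\sqrt z)=\phi(y)\,\mathrm e^{-z/2}\cosh(\sqrt z\,y).$$
This is an entire function of $z$.

**Lemma B.2.**

1. *For $z\in\mathbb C$ and $z_0\ge0$, we have $\|\varphi_z\|_{L^1}\le\mathrm e^{|z-z_0|/2}$.*
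2. *For $z,z'\ge0$, we have $\|\sqrt{\varphi_z}-\sqrt{\varphi_{z'}}\|_{L^2}\le|z-z'|$.*

*Proof.* For complex $w$,
$$\|\phi(\cdot-w)\|_{L^1}=\exp\big((\mathrm{Im}\,w)^2/2\big).\tag{9}$$
The function $(\mathrm{Im}\sqrt z)^2=(|z|-\mathrm{Re}\,z)/2$ is 1-Lipschitz and vanishes at $z_0$. This gives the first claim.

For the second, it suffices to bound the Fisher information $I(z)$ by $4$, because $\|\partial_z\sqrt{\varphi_z}\|_{L^2}^2=I(z)/4$. Revealing the sign in the mixture can only increase information, so $I(z)\le1/(4z)$. This covers $z\ge1$. For $z\le1$, the score is $\frac12(y\tanh(\sqrt z\,y)/\sqrt z-1)$, which has modulus at most $\frac12\max\{y^2,1\}$. The fourth moment of $\varphi_z$ is at most $10$, so $I(z)\le11/4$. ∎

### B.2 Construction of the tracks

By scaling, let $\sigma=1$. Put $\Gamma=48/\alpha$. The constant $c$ in (5) is chosen small in terms of $A$ and $\alpha$.

If $K<2\Gamma$, the two straight tracks in direction $0$ suffice, since their distance is at most $\delta n^{3/2}\le c(2\Gamma)^{3/2}$. Assume therefore that $K\ge2\Gamma$, and put
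$$m_0=\Gamma n/K,\qquad h=\lceil8D^3m_0\delta/r\rceil.$$
Note that $m_0\ge\Gamma\ge192$. The first term in (5) gives
$$\delta(m_0D)^{3/2}\le c\,\Gamma^{3/2}K^{-1/D}.\tag{10}$$
We shall use only the following four properties of $h$:
$$8D^3m_0\delta\le hr,\qquad h\le\frac{m_0}4,\qquad h^2r\sqrt{D/m_0}\le AD,\qquad9nh^5r^2\delta^2\le\frac{\alpha^2}{16}.\tag{11}$$
The first holds by definition. If $h=1$, the others follow from $r\le A$ and $\delta\le c\delta_2$. If $h\ge2$, then
$$h\le16D^3m_0\delta/r\le16c\,m_0/D,$$
which gives the second. The third and fourth then follow from
$$h^2r\sqrt{D/m_0}\le256c\,D^{5/2}m_0^{3/2}\delta\le256c^2\Gamma^{3/2}D,$$
$$nh^5r^2\delta^2\le(16\Gamma)^5D^{15}(\delta/\delta_3)^7\le(16\Gamma)^5c^7.$$

Let $q=\lceil m_0/(2h)\rceil-1\ge1$, $m=2h(q+1)$ and $N=\lceil n/m\rceil$. Then
$$2qh\le m_0\le m\le2m_0\le n,\qquad N\le2n/m\le2K/\Gamma.$$

A *tooth* with step length $s$ and *advance* $a\in[-s,s]$ consists of $h$ steps $(a,\zeta\sqrt{s^2-a^2})$, followed by $h$ steps $(a,-\zeta\sqrt{s^2-a^2})$. The sign $\zeta=\pm1$ is fair and is drawn independently for each tooth. A tooth begins and ends on the horizontal axis. It is *straight* if $a=s$.

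A *block* consists of $q+1$ teeth. Draw $\xi$ from a law of Lemma B.1, put $u=4q\delta\xi$, and use the advances
$$a_t=r-u_t\quad(1\le t\le q),\qquad a_{q+1}=\sum_{t=1}^qu_t.$$
Since $\|\xi\|_1\le2D^3$, (11) gives $\|u\|_1\le r/2$. Hence all $|a_t|\le r$ under $\Pi_0$, and all $|a_t|\le r+\delta$ under $\Pi_1$.

Because of the last tooth, every block has the same displacement $(2hqr,0)$. We join $N$ independent blocks, starting at the origin. Their starting points are deterministic, so the observations from different blocks are independent. Consider three laws of the $Nm\ge n$ observations:

| Law | Distribution of $\xi$ | Step length |
|---|---|---|
| $P_0$ | $\Pi_0$ | $r$ |
| $P_*$ | $\Pi_0$ | $r+\delta$ |
| $P_1$ | $\Pi_1$ | $r+\delta$ |

Under $P_\iota$, $\iota=0,1$, a tooth $t\le q$ is straight when $\xi_t=x_\iota$. A block thus has on average at most two teeth that are not straight. Turns occur only at the start, apex or end of such teeth, also when a step in direction $0$ is prefixed. By Markov's inequality, the probability of more than $K$ turns is at most $6N/K\le\alpha/4$.

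We take as priors the laws of these two random tracks, conditioned on having at most $K$ turns and cut after $n$ steps. Each conditioning changes the law by at most $\alpha/4$. It remains to show that
$$\mathrm{TV}(P_0,P_*)\le\alpha/4,\qquad\mathrm{TV}(P_*,P_1)\le\alpha/4.\tag{12}$$

To this end we write down the density of one block, given $u$. On tooth $t$, the vertical coordinates have mean $\zeta\sqrt{s^2-a_t^2}\,g$, where
$$g=(1,2,\dots,h,\dots,1,0),\qquad\|g\|^2=(2h^3+h)/3\le h^3.$$
Their components orthogonal to $g$ are pure noise and can be dropped. After averaging over the signs, the density is
$$p_u(x,y)=\prod_{i=1}^m\phi\big(x_i-\theta_i(u)\big)\prod_{t=1}^{q+1}\varphi_{z_t(u)}(y_t),\qquad z_t(u)=\|g\|^2(s^2-a_t^2).\tag{13}$$
The horizontal mean $\theta(u)$ is affine in $u$ and does not depend on $s$. For all $u\in\mathbb C^q$,
$$|\theta_i(u)-\theta_i(0)|\le2h\|u\|_1.\tag{14}$$

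### B.3 Comparison of $P_0$ and $P_*$

Condition on the vectors $u$ of all blocks, which have the same law in both cases. The densities (13) then differ only in the numbers $z_t$, each by at most $3h^3r\delta$. There are at most $n/h$ teeth.

For densities $p,p'$ we have $\mathrm{TV}\le\|\sqrt p-\sqrt{p'}\|_{L^2}$, and the square of this norm is subadditive over products. Lemma B.2 and (11) therefore give
$$\mathrm{TV}(P_0,P_*)^2\le\frac nh(3h^3r\delta)^2\le\frac{\alpha^2}{16}.$$

### B.4 Comparison of $P_*$ and $P_1$

Now $s=r+\delta$ in both cases, so that both laws are mixtures of the same function $p_u$. By (13), this function is entire in $u\in\mathbb C^q$.

Put $W=h^{-1}\sqrt{D/m_0}$, and let $u$ be complex with $\|u\|_1\le W$. We have $z_t(0)\ge0$ for all $t$, and
$$\sum_{t=1}^{q+1}|z_t(u)-z_t(0)|\le h^3(2rW+2W^2).$$
By (9), (14), Lemma B.2 and (11),
$$\log\|p_u\|_{L^1}\le2mh^2W^2+h^3rW+h^3W^2\le4D+AD+D.$$
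Write $B=\mathrm e^{(5+A)D}$ for the resulting bound on $\|p_u\|_{L^1}$.

Expand $p_u=\sum_{j\ge0}p_{u,j}$, where $p_{u,j}(x,y)$ is a homogeneous polynomial of degree $j$ in $u$. For arbitrary $u\ne0$, put $\beta=\|u\|_1/W$. Cauchy's formula for $w\mapsto p_{wu}$ on the circle $|w|=1/\beta$, together with Fubini's theorem, gives
$$\|p_{u,j}\|_{L^1}\le B\beta^j.$$
For $u$ in the support of either mixing law, it follows that
$$\Big\|p_u-\sum_{j\le D}p_{u,j}\Big\|_{L^1}\le3B(2\beta)^D.\tag{15}$$
For $\beta\le1/2$, this is seen by summing the tail of the series. For $\beta>1/2$, we use that $p_u$ is a probability density, so that the left side is at most $1+B\sum_{j\le D}2^{-j}(2\beta)^j$. For $u=0$ the left side vanishes.

By Lemma B.1, the polynomial $\sum_{j\le D}p_{u,j}$ has the same expectation under both mixing laws. Moreover, $2qh\le m_0$ gives $\beta\le2\delta m_0^{3/2}D^{-1/2}\|\xi\|_1$. By (15), the moment bound of Lemma B.1 and (10), the total variation distance for one block is at most
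$$12\big(8\mathrm e^{5+A}\delta(m_0D)^{3/2}\big)^D\le\frac{12}{K}\big(8\mathrm e^{5+A}\Gamma^{3/2}c\big)^D\le\frac{\alpha}{4K}.$$
Summing over the $N\le K$ blocks proves (12), and hence the proposition. ∎

**Remark B.3.** Let $r=\sigma=1$, $2\Gamma\le K\le\sqrt n$ and $D=\lceil\log K\rceil$. Then $h=\lceil n^{1/10}\rceil$ also satisfies (11). Indeed, $m_0\ge192\sqrt n$, and
$$D^3m_0\delta\le c\,\Gamma(D^3/K)^{1/2},\qquad nh^5\delta^2\le32c^2.$$
All turns occur at multiples of $h$. For $K<2\Gamma$ the proof used no turns. Hence, for $K\le\sqrt n$, Theorems 2.2(b) and 3.2(b) remain true for tracks whose turns are at least $n^{1/10}$ steps apart.

## Appendix C. Proofs of Theorems 4.1, 2.2(b) and 3.2(b)

*Lower bounds in Theorem 4.1.* Under one of the two priors of Proposition 3.3, any estimator errs by at least $\delta/2$ with probability at least $(1-\alpha)/2\ge3/8$. It remains to choose $D$.

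For $D=\lceil\log K\rceil$, the first term in the minimum (5) is at least $c\delta_1$. The whole minimum is therefore at least $c\bar\delta/(\log K)^4$.

If $\rho\ge K^{1/3+\varepsilon}$, then for the same $D$ the last two terms in (5) are at least $c_\varepsilon\omega$. The minimum is then at least $c_\varepsilon\min\{\delta_1,\delta_2\}$.

If $\rho\le K^{1/3-\varepsilon}$, take $D=\lceil7/(3\varepsilon)\rceil$. Then $\omega K^{-1/D}\ge\delta_3$, so the minimum is at least $c_\varepsilon\bar\delta$.

*Upper bound in Theorem 4.1.* The estimator $\hat s=r$ has error at most $r$. By (3), the estimator $\check s_2$ has error at most $C\delta_2$. Two cases remain.

Suppose that $\bar\delta=\delta_3$. Put
$$m_*=(\delta_2/\delta_3)^{2/5}=\frac{n\delta_3}{rK}\in[1,n/2],\qquad m=\lfloor2m_*\rfloor.$$
In (3), both $sK/N$ and $\tau_m^2/(s\sqrt N)$ are at most $C\delta_3$. Since $\delta_3\le\delta_1$ implies $\rho^3\le CK$, we also have
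$$s/\tau_m\asymp\rho(\delta_3/r)^{3/2}=(\rho^2/K^3)^{1/14}\le C.$$
Hence the remaining term $\tau_m/\sqrt N$ is at most $C\delta_3$ as well.

Suppose that $\bar\delta=\delta_1$. Then $\delta_1\le\delta_3$ gives $\rho\ge K^{1/3}(\log K)^{-7/2}\ge c\sqrt{\log K}$. Let $k=\max\{K,\lceil(\mathrm e^9/\alpha)^4\rceil\}$. If $n\ge4k$, Proposition 2.1 gives error at most $C\delta_1$. If $n<4k$, then $K\ge cn$, and
$$\min\{r,\delta_2\}\le\sigma n^{-1/4}\le C\delta_1.$$
One of the first two estimators then suffices. ∎

*Proof of Theorems 2.2(b) and 3.2(b).* Replacing $K$ by $\min\{K,\lceil n^{3/4}\rceil\}$ can only shrink the classes, and it changes $\psi$ by at most a constant factor. Take $r=\sigma$ and $D=\lceil\log K\rceil$. Then $\rho=(n/K)^{3/2}\ge cK^{1/2}$. As above, the minimum in (5) is at least $c\min\{\delta_1,\delta_2\}=c\sigma\psi(n,K)$. The speeds $\sigma$ and $\sigma+\delta$ are admissible, which proves Theorem 2.2(b).

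For Theorem 3.2(b), prefix $n$ steps of length $\sigma$ in direction $0$ to all tracks of both priors. This gives a mixture over $H_0(K)$ and a mixture over $\mathcal E_n(\sigma,\sigma+\delta,K)$ at total variation distance at most $\alpha$. ∎

## Appendix D. Proof of Theorem 3.4

*Part (a).* If $K>n^{4/5}$, or if $n$ is bounded, Theorem 3.2(a) applies. We may therefore assume $n\ge4K$.

In each half, take $N=2K$ blocks of size $m=\lfloor n/N\rfloor$, and write $\tau=\tau_m$. Let $\bar\mu$ be the average of the $\hat\mu_b$ in that half, and put
$$V=\tau^{-2}\sum_b\|\hat\mu_b-\bar\mu\|^2-2(N-1),\qquad\Lambda=\tau^{-2}\sum_b\|\mu_b-\mathbb E\bar\mu\|^2.$$
Then $V$ has mean $\Lambda$ and variance $4(N-1)+4\Lambda$. By Chebyshev's inequality, with probability at least $1-\alpha$ both halves satisfy
$$|V-\Lambda|\le\Lambda/2+C_1\sqrt K,\qquad\|\bar\mu-\mathbb E\bar\mu\|\le C_1\tau/\sqrt K.$$
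We work on this event. Reject if $V\le C_1\sqrt K$ in both halves and
$$\big|\|\bar\mu_+\|-\|\bar\mu_-\|\big|>C_2\tau K^{-1/4}.$$

Under $H_0(K)$, (2) gives $\Lambda\ge K(s-\|\mathbb E\bar\mu\|)^2/\tau^2$. The condition $V\le C_1\sqrt K$ forces $\Lambda\le4C_1\sqrt K$, so both $\|\bar\mu_\pm\|$ are within $C\tau K^{-1/4}$ of $s$. For large $C_2$, the test accepts.

On a straight track, $\Lambda=0$ and $\|\mathbb E\bar\mu_\pm\|=s_\pm$. The test then rejects once $|s_+-s_-|\ge C\tau K^{-1/4}$, and $\tau K^{-1/4}\asymp\sigma K^{5/4}n^{-3/2}$.

*Part (b).* We may take $\sigma=1$, $K\le n$, and the given track in direction $0$. For $K<6$, compare it with the straight track of constant speed $1+\delta$, which is at distance at most $\delta n^{3/2}$.

For $K\ge6$, put $q=\lceil3n/K\rceil\le4n/K$ and $N=\lceil n/(2q)\rceil\le K/3$. Then $q^3\delta^2\le64c^2K^{-1/2}$, so in particular $q\delta$ is small.

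Keep the first half of the track. Replace the second half by $N$ independent blocks, each consisting of $q$ teeth with $h=1$ and step length $1+\delta$. In each block, one uniformly chosen tooth has advance $1+\delta-q\delta$, and all others are straight. After discarding surplus steps, every such track belongs to $H_0(K)$.

Let $\theta$ be the deviation of one block from the straight track of speed $1$. It has mean zero and vanishes at the end of the block. Its $2q$ horizontal entries have modulus at most $2q\delta$. It has a single nonzero vertical entry, whose square is at most $4q\delta$. For an independent copy $\theta'$ and small $c$,
$$|\langle\theta,\theta'\rangle|\le8q^3\delta^2+4q\delta\,\mathbf 1\{\text{the same tooth is chosen}\}\le1.$$
We use $\mathrm e^x\le1+x+x^2$ for $|x|\le1$. The chi-square divergence of the mixture from the law of the given track then satisfies
$$1+\chi^2\le\big(\mathbb E\,\mathrm e^{\langle\theta,\theta'\rangle}\big)^N\le\exp\big(128Nq^6\delta^4+32Nq\delta^2\big).$$
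Here $Nq^6\delta^4\le64^2c^4$ and $Nq\delta^2\le2n\delta^2\le2c^2$. For small $c$, the total variation distance is at most $\alpha$, which proves the claim. ∎
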